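# From Traces to Policy: *Direct Effect Modifiers Are Identifiable without Being Measured*

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapting a policy requires the variables that interact with the treatment, and not their correlates. Recent work recovers these direct effect modifiers from a learned representation, provided that the measurements determine the heterogeneity and that one coordinate screens off each modifier. Noise and superposition break both conditions. We prove that neither is needed when concepts are represented linearly. If the embedding is a sum of binary concept vectors and an independent background, one randomized experiment identifies the direct modifiers, their directions and their joint interventional effect. The dictionary, the background law, the number of concepts and their causal graph are all unknown, and there may be more concepts than dimensions. The result extends to continuous sparse codes. Given approximate linear probes with noise level $\sigma$, we select $r$ direct modifiers among $m$ concepts and estimate their effect at the rate $\sigma^{2r}/\sqrt n$, which is minimax up to a logarithm. For weakly dependent concepts, exact selection is possible in embedding dimension $O(\log m)$, where almost no concept can be read off an individual unit.

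## 1 Introduction

A treatment effect varies with many variables, but only the *direct* effect modifiers interact with the treatment. Their causes, their proxies and their companions by common cause inherit the heterogeneity (VanderWeele and Robins, 2007). Cadei et al. (2026) proposed to find the direct modifiers in embeddings of unstructured pre-treatment data. Their procedure, NEXIS, searches a sparse dictionary for the Markov boundary of the conditional average treatment effect (CATE).

Their guarantee rests on four structural assumptions. Measurement Sufficiency and Representation Sufficiency say that the dictionary loses no heterogeneity. Principal Alignment says that one coordinate screens each modifier off from the others. Faithfulness excludes cancellations. They regard Measurement Sufficiency as necessary for a full causal characterization, and their own supervised test rejects exact Principal Alignment on their benchmark.

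> **Motivation: *a faint cause and a visible proxy.*** Suppose that a cash transfer works only near markets, and that markets attract roads. A satellite embedding registers roads clearly and markets faintly. No encoder can tell reliably which villages have a market, so roads remain predictive of the effect after conditioning on the market coordinate. Can the experiment still show that markets matter, that roads do not, and by how much?

We show that it can. A direct modifier only has to leave a linear trace in the embedding, however faint. The idea is to *tilt* the population along the embedding instead of conditioning on it. Tilting cancels the background exactly and leaves a rational function of the concepts, which we show determines the causal model of the effect.

Our contributions are:

- **identification without sufficiency, alignment or faithfulness**, for binary concepts with arbitrary dependence, an unknown dictionary and an unknown background (Theorem 4.1), and for continuous sparse codes (Theorem 4.2);
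- **a procedure with a finite-sample guarantee**, and a lower bound with the same exponent in the noise level (Theorem 5.1);
- **a separation between identifying and measuring**: the direct modifiers can be selected from embeddings that carry vanishing information about them (Corollary 5.2).

## 2 Causal Heterogeneity from Latent Concepts

### 2.1 Direct Effect Modifiers

We observe $n$ i.i.d. copies of $(X,T,Y)$. Here $X\in\mathbb R^d$ is a pre-treatment embedding, $T\sim\mathrm{Bernoulli}(e)$ is randomized with known $e\in(0,1)$, and $Y=Y(T)$ is integrable. Write $\tau=Y(1)-Y(0)$. Each unit also has latent concepts $L\in\{0,1\}^m$, with law $p$, and a latent background $N\in\mathbb R^d$. Any causal model may generate $L$. An *edge in direction $k$* is a pair of points in the support of $p$ that differ only in coordinate $k$.

> **Assumption 1 (Direct Modifiers).** For some $S\subseteq[m]$, $\tau=g(L_S,\varepsilon)$, with $\varepsilon$ exogenous and independent of $(L,N)$. For each $k\in S$, the function $f(L):=\mathbb E[\tau\mid L,N]$ changes along some edge in direction $k$.

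The concepts in $S$ are the direct modifiers, and our target is
$$\tau^{do}(w_S):=\mathbb E[\tau\mid do(L_S=w_S)]=f(w).$$
A direct modifier needs to matter in only one context, so purely joint effects such as parities are allowed. The baseline $Y(0)$ may depend on $L$ and $N$ in any way.

Call $I\subseteq[m]$ *split* if $L_I$ is independent of $L_{[m]\setminus I}$. Two split sets cut $L$ into four mutually independent pieces, so their intersection is split. Hence there is a smallest split set $M\supseteq S$, the *modifier component*. Concepts outside $M$ are independent of $(L_M,\tau)$, so $M$ contains the effect modifiers of every type.

### 2.2 Valid representation

> **Assumption 2 (Linear Representation).** $X=AL+N$ with $N$ independent of $L$. The columns $a_1,\dots,a_m$ of $A$ are linearly independent over the rationals.

This is the linear representation hypothesis that motivates sparse autoencoders (Elhage et al., 2022; Park et al., 2024). Rational independence holds for every $A$ of full column rank, and for almost every $A$ whatever $m$ and $d\ge1$. The law of $N$ is unrestricted: it may be heavy-tailed, multimodal, correlated across coordinates and far larger than the signal.

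> **Assumption 3 (Overlap).** For every set of one or two concepts, some pattern of the remaining concepts occurs with positive probability together with each pattern of that set.

It suffices that every pattern with at most two active concepts is possible. Our assumptions are not nested with those of Cadei et al. (2026): we require linearity, while they require lossless measurement.

## 3 On the distinction between Conditioning and Tilting

**Conditioning keeps the proxies.** Let $L_1$ indicate a market and $L_2$ a road, with all cells positive and $p_{11}p_{00}>p_{10}p_{01}$. Let $Y(0)=0$, $Y(1)=L_1$ and $X=L+b\xi$, with $\xi$ standard Gaussian. The log-odds of $\mathbb E[\tau\mid X=x]$ are
$$\frac{x_1-1/2}{b^2}+\log\frac{p_{10}+p_{11}y}{p_{00}+p_{01}y},\qquad y=e^{(x_2-1/2)/b^2}.$$
The second term is strictly increasing in $x_2$, and it is also the log-odds of $\mathbb E[\tau\mid X_2=x_2]$. Thus, for every $b>0$, the road coordinate is relevant both marginally and conditionally. NEXIS with consistent tests on these coordinates selects it with probability tending to one.

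**Tilting removes the background.** The pseudo-outcome $\varphi=Y(T-e)/(e(1-e))$ satisfies $\mathbb E[\varphi\mid L,N]=f(L)$. Define the polynomials
$$P(x)=\sum_w p(w)\,x^w,\qquad F(x)=\sum_w p(w)f(w)\,x^w,\qquad x^w=\prod_kx_k^{w_k}.$$
The characteristic function of $N$ is nonzero near the origin, and it cancels from the *tilted effect*:
$$G(\theta):=\frac{\mathbb E[\varphi\, e^{i\langle\theta,X\rangle}]}{\mathbb E[e^{i\langle\theta,X\rangle}]}=\frac{F(x)}{P(x)},\qquad x_k=e^{i\langle\theta,a_k\rangle}.\tag{1}$$
The left side is observable, and the right side does not involve $N$. In the example, $F/P$ tends to $0$ as $x_1\to0$ and to $1$ as $x_1\to\infty$, whatever the positive value of $x_2$. These limits are the two values of $\tau^{do}$.

In superposition the $x_k$ cannot be moved separately, and we know neither the $a_k$ nor their number. The next section shows that the ratio (1) nevertheless determines them on $M$.

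## 4 Causal Identification without Measurement

A *relabeling* renames the concepts and replaces some $(L_k,a_k)$ by $(1-L_k,-a_k)$, absorbing the resulting shift into $N$.

> **Theorem 4.1 (Causal Identification).** Consider two models that satisfy Assumptions 1–3, possibly with different numbers of concepts, dictionaries and backgrounds. Suppose that they give the same law of $(X,T,Y)$. Then, after a relabeling, they have the same
>
> 1. direct modifiers $S$, and function $\tau^{do}$ on the support of $L_S$;
> 2. modifier component $M$, and directions $(a_k)_{k\in M}$;
> 3. joint law of $(L_M,X)$.

*Proof sketch.* Both $P$ and $F$ have degree at most one in each variable. A common factor is therefore a block of concepts that is independent of the others and irrelevant to the effect. Once such blocks are absorbed into $N$, the fraction (1) is in lowest terms, so it determines its numerator and denominator. Overlap then forces the two dictionaries to agree. Appendix A gives the full proof. ∎

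No value of $p$ or $f$ is excluded as non-generic. Part 3 identifies the scores $\mathbb P(L_k=1\mid X)$ for $k\in M$. Each score screens its concept off from $X$, so the experiment supplies, without labels, coordinates that satisfy the screening condition of Principal Alignment.

A nonzero trace is necessary. If the market direction in Section 3 were zero, the data would be explained equally well by roads acting directly, with $Y(1)\sim\mathrm{Bernoulli}(\mathbb E[L_1\mid L_2])$.

**Without an independent background.** The linear representation hypothesis also has a probing form: $\mathbb P(L=w\mid X=x)\propto\pi(w)e^{\langle Aw,x\rangle}$ for a law $\pi$, where $X$ has an arbitrary density. Theorem 4.1 also holds within this class, with $X$ in place of $N$ in Assumption 1 and with $M$ defined from $\pi$ (Appendix A.4).

**Continuous concepts.** An *$s$-sparse model* has $X=AL+N$ with $N$ independent of $L$, and the following properties.

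- $L\in[0,\infty)^m$ is bounded and has at most $s$ nonzero coordinates. Given a nonempty active set, the active values have a joint density.
- $t:=\mathbb P(L=0)>0$, and each concept is active alone with positive probability.
- The $a_k$ are unit vectors, and any $2s$ or fewer are linearly independent.
- $\tau=g(L_S,\varepsilon)$ as in Assumption 1, with $S\neq\emptyset$. For $k\in S$, $f(L)$ is not almost surely a function of the other concepts.

Call the model *reduced* if the entire functions $\Phi(z)=\mathbb E e^{\langle z,AL\rangle}$ and $\Psi(z)=\mathbb E[f(L)e^{\langle z,AL\rangle}]$ do not both vanish on a complex hypersurface of $\mathbb C^d$.

> **Theorem 4.2 (Sparse Codes).** (a) Fix any $A$, $f$ and law of $L$ given $L\ne0$. The $s$-sparse model is reduced for all but countably many $t\in(0,1)$.
>
> (b) Two reduced $s$-sparse models with the same law of $(X,T,Y)$ have the same $A$, law of $L$, $S$ and $\tau^{do}$ (almost everywhere), up to renaming the concepts.

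The proof is in Appendix B. Continuous concepts need some such condition. If $U,E,E'$ are independent, $X=(U+E',U+E)$ and $\tau=U$, then $L=(U,U+E)$ and $L=(U+E',U)$ both fit, with different direct modifiers.

## 5 Tilted Interaction Search

We return to binary concepts. As in NEXIS, we take a dictionary learned before the experiment, in the form of probes $Z^j=\langle u_j,X\rangle+u_{j0}$ for $j\in[m]$.

> **Assumption 4 (Probes and Margins).** We have $|Y|\le1$, $e=1/2$ and $|S|\le r\le m$, and:
>
> (a) $|\langle u_j,a_k\rangle-\mathbf 1\{j=k\}|\le\mu\le1$ for all $j,k$;
>
> (b) $\mathbb E|Z^j|^{4r}\le\sigma^{4r}$ for all $j$, where $\sigma\ge1$;
>
> (c) every pattern of at most $2r$ concepts has probability at least $\lambda>0$;
>
> (d) each $k\in S$ changes $f$ by at least $\Delta>0$ along some edge.

The leakage $\mu$ is weighted by a sum of joint cumulants, as in the mixing condition of Brillinger (1975):
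$$K=\max_{1\le\ell\le2r}\ \sum_{k_1,\dots,k_\ell\in[m]}\big|\operatorname{cum}(f(L),L_{k_1},\dots,L_{k_\ell})\big|.$$
If $A$ has full column rank, the dual probes have $\mu=0$ and $K$ plays no role.

For $B\subseteq[m]$ with $|B|=r$, let $\mathcal T_B$ be the ring of power series in $(\theta_j)_{j\in B}$ modulo the cubes $\theta_j^3$. Its norm $\|\cdot\|$ is the sum of the absolute coefficients, which is submultiplicative. Let $\mathcal Q$ be the polytope of pairs of functions $(p,q)$ on $\{0,1\}^B$ with $p\ge\lambda$, $\sum_wp(w)=1$ and $|q|\le2p$. To each pair we attach $P=\sum_wp(w)e^{\langle\theta,w\rangle}$ and $F=\sum_wq(w)e^{\langle\theta,w\rangle}$ in $\mathcal T_B$.

> **Algorithm 1: Tilted Interaction Search (TIS).** Input: data, probes, $r,\lambda,\Delta$ and a level $\alpha$.
>
> 1. For each $B$ of size $r$, estimate the coefficients of $\mathbb E[\varphi e^{\langle\theta,Z^B\rangle}]$ and $\mathbb E[e^{\langle\theta,Z^B\rangle}]$ in $\mathcal T_B$ by medians of $\lceil8\log(2(3m)^r/\alpha)\rceil$ group means. Let $\hat G_B$ be the ratio of the two series.
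> 2. Find $(\hat p,\hat q)\in\mathcal Q$ minimizing $\|P\hat G_B-F\|$. Set $\hat f_B=\hat q/\hat p$ and $\hat V_B=\sum_w\hat q(w)^2/\hat p(w)$.
> 3. Take $\hat B\in\arg\max_B\hat V_B$. Let $\hat S$ be the coordinates along which $\hat f_{\hat B}$ changes somewhere by more than $\Delta/2$.
> 4. Return $\hat S$ and the function $\hat\tau$ obtained from $\hat f_{\hat B}$ by setting the other coordinates to zero.

TIS solves $\binom mr$ linear programs of size $2^{O(r)}$. It never estimates a concept for any unit.

> **Theorem 5.1 (Selection and Optimal Rate).** Suppose that Assumptions 1, 2 and 4 hold, and put
> $$\epsilon=\sigma^{2r}\sqrt{\log(2m/\alpha)/n}+K\mu.$$
>
> (a) There is $C=C(r,\lambda,\Delta)$ such that, if $\epsilon\le1/C$, then with probability at least $1-\alpha$,
> $$\hat S=S\qquad\text{and}\qquad\|\hat\tau-\tau^{do}\|_\infty\le C\epsilon.$$
>
> (b) Let $m=d=r$, $\mu=0$, $\lambda\le2^{-r-1}$, $\Delta\le1/2$ and $\sigma\ge2+2\sqrt r$. For every estimator, even one given $S$ and the exact law of $X$, there is a model in this class under which its sup-norm error is at least $c_r\min\{1,\sigma^{2r}/\sqrt n\}$ with probability at least $1/4$. Here $c_r>0$ depends only on $r$.

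*Proof sketch.* The series $\hat G_B$ estimates the fraction (1) for $\mathbb E[\tau\mid L_B]$. Cross-multiplying the true and fitted fractions gives a polynomial whose extreme coefficients are the errors of $\hat f_B$, up to known lower bounds on the cell probabilities. For (b), we exchange two laws between the concepts and the background. This leaves the law of $X$ unchanged and alters the CATE only at order $\sigma^{-2r}$. Appendix C gives the full proof. ∎

The guarantee holds for all sufficiently large $n$. A small fixed leakage therefore does not turn into false discoveries as power grows.

**Beyond the decoding limit.** Say that $L$ has a *dependency graph of degree $D$* if, in some graph on $[m]$ of maximum degree at most $D$, disjoint sets with no edge between them are independent.

> **Corollary 5.2 (Identifying versus Measuring).** Let $m\ge2$, let the $a_k$ be independent uniform unit vectors, let $N$ be standard Gaussian, and use centered probes with $u_j=a_j$. Suppose that $L$ has a dependency graph of degree $D$, and that Assumptions 1 and 4 hold, except possibly 4(a,b). There is $C=C(r,\lambda,\Delta,D)$ such that, if
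> $$d\ge C\log m,\qquad n\ge C\Big(1+\frac{m\log m}{d}\Big)^{2r}\log\frac{2m}{\alpha},$$
> then, with probability at least $1-1/m$ over the dictionary, TIS returns $S$ with probability at least $1-\alpha$. Yet for every dictionary of unit vectors, the mutual informations satisfy
> $$\frac1m\sum_{k=1}^mI(L_k;X)\le\frac{(D+1)d}{2m}\log\Big(1+\frac{(D+1)m}{4d}\Big).$$

When $d=o(m)$, almost every concept is asymptotically independent of the embedding, so no encoder can measure it. Any $r$ of these concepts can still be identified as the direct modifiers. For $d\asymp m/\log m$, a polylogarithmic number of units suffices.

## 6 Related Work

**Effect modification by latent variables.** The problem and its target are those of Cadei et al. (2026). Lan et al. (2026) unmix the effects of latent classes using posteriors from a correctly specified model fitted to pre-treatment data. Mazaheri et al. (2025) and Saha et al. (2026) use several conditionally independent proxies. In our setting there is one view, and its law alone identifies nothing, because all of $X$ could be background.

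**Measurement error.** Nonparametric identification usually needs side information (Hu and Schennach, 2008). Schennach and Hu (2013) dispense with it for a scalar regressor when the outcome error is additive and independent. Gassiat and Rousseau (2016) and Gassiat et al. (2022) deconvolve unknown noise that is independent across two blocks of observations. We use only a conditional mean, which permits binary outcomes and baselines that depend on the background.

| Approach | Requirement not needed here |
|---|---|
| NEXIS | Sufficient and aligned representation |
| Posterior unmixing | Latent model identified from covariates alone |
| Proxy moments and tensors | Several conditionally independent proxies |
| Errors in variables without side information | Additive independent outcome error |
| Deconvolution with unknown noise | Two blocks with independent noises |

**Techniques.** Cancelling a common factor between two convolutions, and recovering coprime channels from the ratio, is the cross-relation method of blind identification (Xu et al., 1995). The use of cumulants against measurement error goes back to Geary (1942). Our proof of Theorem 4.2(b) follows the analytic continuation and Hadamard argument of Gassiat and coauthors. The lower bound uses moment matching at high noise, as in Bandeira et al. (2020). The probing form is a mixture of experts, for which the classical identification result assumes distinct experts (Jiang and Tanner, 1999), whereas proxies make our experts coincide.

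What we add is that coprimality is automatic for binary concepts and holds off a countable set for sparse codes, that the individual concepts can then be recovered in superposition, and the rate.

## 7 Conclusion

Under a linear representation, a direct effect modifier is identifiable as soon as it leaves a trace. Better measurement reduces the required sample size, by a power $4r$ of the noise level for estimation, but it is not a condition for identification.

Several limits remain. Linearity is a substantive assumption, and all direct modifiers must be represented. The finite-sample theorem takes approximate probes as given and covers only binary concepts. Its selection constant comes from a compactness argument and is not explicit. The lower bound concerns estimation of $\tau^{do}$, and selection alone may be cheaper. We have not evaluated TIS on data.

# Appendix

## A Proof of Theorem 4.1

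In each model, absorb the concepts outside $M$ into $N$. The new background is independent of $L_M$, and the conditional mean of $\tau$ given $L_M$ and this background is still $f$. Assumption 3 passes to $L_M$, because the support of $L$ is the product of the supports of $L_M$ and of the other concepts. From now on $p,A,P,F$ refer to $M$, and primes mark the second model.

The proof has three steps: (i) the fraction (1) is in lowest terms; (ii) its numerator and denominator are determined up to translation; (iii) they determine the individual concepts.

### A.1 Lowest terms

> **Lemma A.1.** The polynomials $P$ and $F$ of the modifier component have no nonconstant common factor in $\mathbb R[x_k:k\in M]$.

*Proof.* If $M=\emptyset$, then $P=1$. Otherwise, suppose that $Q$ is a nonconstant common factor, and let $I\neq\emptyset$ index the variables that appear in it. Degrees in each variable add under multiplication, and $P,F$ have degree at most one in each variable. So the cofactors do not involve $x_I$:
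$$P=Q(x_I)R(x_{M\setminus I}),\qquad F=Q(x_I)\tilde R(x_{M\setminus I}).$$
Comparing coefficients gives $p(w)=Q_{w_I}R_{w_{M\setminus I}}$. Hence $L_I$ and $L_{M\setminus I}$ are independent, and $M\setminus I$ is split. On the support we also get $f(w)=\tilde R_{w_{M\setminus I}}/R_{w_{M\setminus I}}$. Thus $f$ changes along no edge with direction in $I$, so $S\subseteq M\setminus I$. This contradicts the minimality of $M$. ∎

### A.2 Numerator and denominator

Let $\Gamma\subset\mathbb R^d$ be the additive group generated by the columns of $A$ and $A'$. Write $e_\gamma(\theta)=e^{i\langle\theta,\gamma\rangle}$. These functions are linearly independent, so their real span over $\gamma\in\Gamma$ is the group ring $\mathbb R[\Gamma]$.

The group $\Gamma$ is finitely generated and torsion-free. So $\mathbb R[\Gamma]$ is a Laurent polynomial ring: an integral domain whose units are the nonzero multiples of the $e_\gamma$. Regard $P=\sum_wp(w)e_{Aw}$, and likewise $F,P',F'$, as its elements.

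By (1), $FP'=F'P$ near $\theta=0$. Both sides are real analytic, so
$$FP'=F'P\quad\text{in }\mathbb R[\Gamma].\tag{2}$$

Let $\Lambda=A\mathbb Z^M$. By rational independence, $x_k\mapsto e_{a_k}$ identifies $\mathbb R[x_k^{\pm1}:k\in M]$ with $\mathbb R[\Lambda]$. This ring has unique factorization, and $P,F$ are coprime in it by Lemma A.1.

Choose representatives $\delta$ of the cosets of $\Lambda$ in $\Gamma$. Write $P'=\sum_\delta P'_\delta e_\delta$ and $F'=\sum_\delta F'_\delta e_\delta$, with unique coefficients in $\mathbb R[\Lambda]$. Then (2) gives $FP'_\delta=F'_\delta P$ for every $\delta$. So $P$ divides every $P'_\delta$, and hence divides $P'$.

By symmetry $P'$ divides $P$. Therefore $P'=c\,e_\gamma P$ for some $c\neq0$ and $\gamma\in\Gamma$. Evaluating at $\theta=0$ gives $c=1$. Cancelling $P$ in (2), we obtain
$$P'=e_\gamma P,\qquad F'=e_\gamma F.\tag{3}$$

### A.3 Individual concepts

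The maps $w\mapsto Aw$ and $w\mapsto A'w$ are injective on integer vectors. So (3) gives a bijection $\iota$ between the two supports with
$$A'\iota(w)=Aw+\gamma,\qquad p'(\iota(w))=p(w),\qquad f'(\iota(w))=f(w).$$

By Assumption 3 there is an edge in every direction $k$. Hence $a_k$ is $A'$ applied to the difference of two binary vectors. Thus $A=A'J$, where $J$ has entries in $\{0,\pm1\}$. Symmetrically $A'=AJ'$. Rational independence makes $JJ'$ and $J'J$ identity matrices, so $J$ is square and invertible. It also gives $\iota(w)=Jw+v$ for a fixed $v$.

Suppose that a row of $J$ had nonzero entries in two columns $k,k'$. By Assumption 3, the support contains a square in these two directions. The corresponding coordinate of $\iota$ would take at least three values on that square, which is impossible.

So $J$ is a signed permutation matrix, and each coordinate of $\iota(w)$ is some $w_k$ or $1-w_k$. After relabeling, $M=M'$, $A=A'$, $p=p'$ and $f=f'$. In each model $S$ is the set of directions of edges along which $f$ changes. Hence $S$ and $\tau^{do}$ agree.

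Finally, the characteristic function of $N$ equals $\mathbb E e^{i\langle\theta,X\rangle}/P(\theta)$ wherever $P(\theta)\neq0$. This set is dense, so by continuity the two backgrounds have the same law. Therefore the joint laws of $(L_M,X)$ agree. ∎

### A.4 The probing form

Build $P$ and $F$ from $\pi$, which has the same support as $p$, and put $e_\gamma(x)=e^{\langle\gamma,x\rangle}$. Then $\mathbb E[\tau\mid X=x]=F(x)/P(x)$, and the concepts outside $M$ cancel from this ratio.

Two models with the same observed law satisfy $FP'=F'P$ on a set of positive Lebesgue measure. By analyticity they satisfy (2). The arguments of A.1–A.3 then identify $S$, $\tau^{do}$, the directions and the marginal of $\pi$ on $M$. These give the conditional law of $L_M$ given $X$, and so the joint law. ∎

## B Proof of Theorem 4.2

The map $L\mapsto AL$ is injective on $s$-sparse vectors, since any $2s$ columns are independent.

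**Part (a).** Define two entire functions that do not depend on $t$:
$$\Phi_+(z)=\mathbb E[e^{\langle z,AL\rangle}\mid L\ne0],\qquad \Xi(z)=\mathbb E[(f(L)-f(0))e^{\langle z,AL\rangle}\mid L\neq0].$$
Then
$$\Phi=t+(1-t)\Phi_+,\qquad \Psi-f(0)\Phi=(1-t)\,\Xi.$$
Since $f(L)$ is a nonconstant function of $AL$, uniqueness of Fourier transforms gives $\Xi\not\equiv0$. Its zero set therefore has at most countably many irreducible components.

If $\Phi$ and $\Psi$ both vanish on an irreducible hypersurface, then it is one of these components, and $\Phi_+$ equals $-t/(1-t)$ on it. Each component is compatible with at most one value of $t$. This proves (a).

**Part (b).** We use two classical theorems.

- *Riemann's second extension theorem:* a function holomorphic outside an analytic set of codimension at least two in $\mathbb C^d$ extends to an entire function.
- *Hadamard's theorem:* two nonzero entire functions of one variable, of order at most one and with the same zeros counted with multiplicity, differ by the exponential of an affine function.

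As in (1), $\Psi\Phi'=\Psi'\Phi$ near the origin of $i\mathbb R^d$, and hence on $\mathbb C^d$. So the functions $\Phi'/\Phi$ on $\{\Phi\ne0\}$ and $\Psi'/\Psi$ on $\{\Psi\neq0\}$ agree where both are defined. The first model is reduced, so the remaining set has codimension at least two. Thus $\Phi'/\Phi$ is entire.

By symmetry its reciprocal is entire. Hence $\Phi'=e^\Theta\Phi$ with $\Theta$ entire and $\Theta(0)=0$.

Since the codes are bounded, $\Phi$ and $\Phi'$ have order at most one on every complex line through the origin. By Hadamard's theorem, $\Theta$ is linear on each such line. Its homogeneous terms of degree above one therefore vanish, and $\Theta(z)=\langle z,\gamma\rangle$. The vector $\gamma$ is real, because $\Phi,\Phi'>0$ on $\mathbb R^d$.

Thus $A'L'$ has the law of $AL+\gamma$. Each signal has exactly one atom, at the origin, so $\gamma=0$. Consequently $\Phi=\Phi'$ and $\Psi=\Psi'$.

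Given an active set of size at least two, $AL$ has a density on a subspace of dimension at least two, and gives no mass to a line. Hence the open rays from the origin with positive mass are exactly those spanned by the $a_k$. So the dictionaries agree up to order.

Injectivity on sparse vectors now identifies the law of $L$ from $\Phi$, and $f$ almost everywhere from $\Psi$. Finally, $k\in S$ exactly when $f(L)$ is not almost surely a function of the other concepts. So $S$ and $\tau^{do}$ are identified. ∎

## C Proofs of Theorem 5.1 and Corollary 5.2

Constants $C$ depend only on $r,\lambda,\Delta$, and in C.5 also on $D$.

For $|B|=r$, put $f_B(L_B)=\mathbb E[f(L)\mid L_B]$ and $V_B=\mathbb E f_B(L_B)^2$. Let $p_B$ be the law of $L_B$. Since $|f|\le2$, the pair $(p_B,p_Bf_B)$ lies in $\mathcal Q$. Let $P_B,F_B$ be its series and $G_B=F_B/P_B$.

### C.1 Stability of the fraction

> **Lemma C.1.** For two pairs $(p,q),(\hat p,\hat q)\in\mathcal Q$, write $f=q/p$ and $V=\sum q^2/p$, and likewise $\hat f,\hat V$. Let $H=F\hat P-\hat FP\in\mathcal T_B$.
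>
> (a) $\|f-\hat f\|_\infty\le C\|H\|$.
>
> (b) For every $\zeta>0$ there is $\zeta'=\zeta'(r,\lambda,\zeta)>0$ such that $\|H\|\le\zeta'$ implies $|V-\hat V|\le\zeta$.

*Proof.* Expand
$$H=\sum_{v\in\{0,1,2\}^B}H_v\,e^{\langle\theta,v\rangle},\qquad H_v=\sum_{w+w'=v}p(w)\hat p(w')\big(f(w)-\hat f(w')\big).$$
The linear map from $(H_v)$ to the derivatives of $H$ at zero, of orders in $\{0,1,2\}^B$, is a tensor power of the Vandermonde matrix with nodes $0,1,2$. It is invertible, so $\max_v|H_v|\le C\|H\|$.

The vector $2w$ is a sum of two binary vectors only as $w+w$. Hence $H_{2w}=p(w)\hat p(w)(f(w)-\hat f(w))$. As $p,\hat p\ge\lambda$, this proves (a).

If $H=0$, all $H_v$ vanish. Then $F/P=\hat F/\hat P$ as rational functions of the $x_j=e^{\theta_j}$. Both laws have full support, so each effect function depends only on the directions of the edges along which it changes. Lemma A.1 therefore applies, and each fraction reduces to lowest terms by passing to its modifier component.

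Lowest terms are unique once the denominator is normalized to equal one at $(1,\dots,1)$. Thus the two reduced pairs coincide. The reduction does not change the second moment of the effect function, so $V=\hat V$.

The functions $\|H\|$ and $|V-\hat V|$ are continuous on the compact set $\mathcal Q\times\mathcal Q$, and the second vanishes wherever the first does. This gives (b). ∎

*Reading Lemma C.1.* The prevalences cannot always be recovered: an irrelevant independent concept is indistinguishable from background. The effect function and its second moment can be, and these are all that TIS uses.

### C.2 Estimating the tilted effect

> **Lemma C.2.** If $\epsilon\le1/C$, then with probability at least $1-\alpha$, $\|\hat G_B-G_B\|\le C\epsilon$ for all $B$.

*Proof.* Let $G_B^Z$ be the population version of $\hat G_B$.

*Bias.* As in (1), the background cancels from the formal series. Put $h_k=\sum_{j\in B}\theta_j\langle u_j,a_k\rangle$. Differentiating the joint cumulant generating function of $(f(L),L)$ in its first argument gives
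$$G_B^Z=\frac{\mathbb E[f(L)e^{\langle h,L\rangle}]}{\mathbb E[e^{\langle h,L\rangle}]}=\sum_{\ell=0}^{2r}\frac1{\ell!}\sum_{k_1,\dots,k_\ell}\operatorname{cum}(f(L),L_{k_1},\dots,L_{k_\ell})\,h_{k_1}\cdots h_{k_\ell}.$$
The same formula with $h_k^0=\theta_k\mathbf 1\{k\in B\}$ gives $G_B$. We have $\|h_k-h^0_k\|\le r\mu$ and $\|h_k\|,\|h_k^0\|\le2r$. Telescoping each product yields
$$\|G_B^Z-G_B\|\le K\sum_{\ell\ge1}\frac{\ell\, r\mu\,(2r)^{\ell-1}}{\ell!}=re^{2r}K\mu.$$

*Sampling error.* Consider a variable with standard deviation $v$, and the median of $k\le n$ means over groups of size $\lfloor n/k\rfloor$. By Chebyshev's and Hoeffding's inequalities, its error is at most $2v/\sqrt{\lfloor n/k\rfloor}$ with probability at least $1-e^{-k/8}$.

TIS estimates at most $2(3m)^r$ moments, of the form $\mathbb E[Z^\beta]$ or $\mathbb E[\varphi Z^\beta]$ with $|\beta|\le2r$. Since $|\varphi|\le2$, Hölder's inequality bounds the $L^2$ norms of these variables by $2\sigma^{|\beta|}$. Put $\eta=\sqrt{\log(2m/\alpha)/n}$. By a union bound, with probability at least $1-\alpha$ every error is at most $C\sigma^{|\beta|}\eta$.

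Replace $\theta$ by $\theta/\sigma$. Both population series now have bounded coefficients, estimated to within $C\eta$. The true and estimated denominators have constant term one, and $(1+u)^{-1}=\sum_{i\le2r}(-u)^i$ in $\mathcal T_B$ when $u$ has no constant term. So the coefficients of the ratio are fixed polynomials in those of the two series, and have error at most $C\eta$. Undoing the rescaling gives $\|\hat G_B-G_B^Z\|\le C\sigma^{2r}\eta$. ∎

### C.3 Selection guarantee

Work on the event of Lemma C.2. Every series $P$ from $\mathcal Q$ has norm at most $(5/2)^r$. The true pair is feasible and has objective
$$\|P_B\hat G_B-F_B\|=\|P_B(\hat G_B-G_B)\|\le C\epsilon.$$
The minimizer therefore satisfies $\|\hat P\hat G_B-\hat F\|\le C\epsilon$, and so $\|\hat PG_B-\hat F\|\le C\epsilon$. Multiplying by $P_B$ gives $\|F_B\hat P-\hat FP_B\|\le C\epsilon$.

By Lemma C.1, once $\epsilon$ is small enough in terms of $r,\lambda,\Delta$, all $B$ satisfy
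$$\|\hat f_B-f_B\|_\infty\le C\epsilon<\Delta/4,\qquad|\hat V_B-V_B|\le\lambda\Delta^2/5.\tag{4}$$

If $B\supseteq S$, then $V_B=\mathbb Ef(L)^2$. Otherwise take $k\in S\setminus B$. By Assumption 4(d), there are two patterns on $S\cup B$ that differ only at $k$ and whose values of $f$ differ by at least $\Delta$. They have the same value of $f_B$, and each has probability at least $\lambda$. Hence
$$\mathbb Ef(L)^2-V_B=\mathbb E(f(L)-f_B(L_B))^2\ge\lambda\Delta^2/2.$$

By (4), $\hat B\supseteq S$, so $f_{\hat B}$ is $\tau^{do}$. The threshold $\Delta/2$ then retains exactly $S$, and (4) bounds the error of $\hat\tau$. This proves Theorem 5.1(a). ∎

*Role of the calibration.* Assumption 4(a) fixes the gain of each probe at one. Suppose instead that $|\langle u_j,a_k\rangle-c_j\mathbf 1\{j=k\}|\le\mu$, with unknown gains $c_j\in[1,\bar c]$. Truncate modulo $\theta_j^4$, use the exponents $\sum_jc_j\theta_jw_j$, and minimize over the gains as well.

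In coordinate $j$, $H$ then has frequencies $0,c_j,\hat c_j,c_j+\hat c_j$. Each extreme frequency is at distance at least one from the others. So a cubic polynomial in $\partial/\partial\theta_j$ with bounded coefficients isolates it, which gives Lemma C.1(a). Vanishing of the truncated $H$ still forces $H\equiv0$, so A.2 and compactness give Lemma C.1(b).

Theorem 5.1(a) thus survives with $3r$ in place of $2r$ in $\epsilon$ and $K$, moments of order $6r$, $4m$ in place of $3m$ in step 1, and $C$ depending also on $\bar c$.

### C.4 Lower bound

Take $A=I_r$, $Z=X$ and $b=\sigma/(2+2\sqrt r)\ge1$. On $\{0,1\}^r$ let $\chi(w)=\prod_k(2w_k-1)$ and $v=2^{-r}\chi$. For $0\le\omega\le1/2$ define
$$p^\omega=2^{-r}+\omega v,\qquad f^\omega=\frac{\chi}{4(1+\omega\chi)},\qquad\text{so that } p^\omega f^\omega=v/4.$$
Let $\xi$ be standard Gaussian and $N=\tilde L+b\xi$, with $L,\tilde L,\xi$ independent. Consider two models.

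- In model 0, $L\sim p^0$, $\tilde L\sim p^\omega$ and $f=f^0$.
- In model 1, $L\sim p^\omega$, $\tilde L\sim p^0$ and $f=f^\omega$.

In both, $Y(0)$ is an independent fair sign and $Y(1)$ is a sign with conditional mean $f(L)$.

All cells have probability at least $2^{-r-1}$. Flipping any concept changes $f$ by at least $1/2$. Also $\|Z^j\|_{L^{4r}}\le2+2b\sqrt r\le\sigma$. So both models belong to the class, with $S=[r]$. Their targets satisfy $|f^\omega-f^0|\ge\omega/6$ everywhere.

Let $\phi_b$ be the $\mathcal N(0,b^2I)$ density. In both models, $X$ has the density
$$\rho=p^0*p^\omega*\phi_b\ge\tfrac12\,p^0*p^0*\phi_b.$$
The two CATEs $\tau_0,\tau_1$ are bounded by $1/2$ and satisfy
$$(\tau_0-\tau_1)\,\rho=\tfrac14\,v*(p^\omega-p^0)*\phi_b=\tfrac\omega4\,v*v*\phi_b.$$

The functions $v*v*\phi_b$ and $p^0*p^0*\phi_b$ are products over coordinates. Writing $\phi_b$ also for the univariate density, their factors are $\frac14\{\phi_b(x)\mp2\phi_b(x-1)+\phi_b(x-2)\}$, respectively. The second is at least $\frac12\phi_b(x-1)$. Therefore $\mathbb E(\tau_0(X)-\tau_1(X))^2\le\frac{\omega^2}8\,\mathcal I^r$, where
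$$\mathcal I=\frac18\int\frac{\{\phi_b(x+1)-2\phi_b(x)+\phi_b(x-1)\}^2}{\phi_b(x)}\,dx=\frac{\cosh(b^{-2})-1}2\le b^{-4}.$$
Here we used $\int\phi_b(x-y)\phi_b(x-y')/\phi_b(x)\,dx=e^{yy'/b^2}$.

The two observed laws differ only in the law of $Y$ given $X$ and $T=1$. For signs with means $y,y'\in[-1/2,1/2]$, the Kullback–Leibler divergence is at most $(y-y')^2/(1-y'^2)\le\frac43(y-y')^2$. So the divergence between the two samples is at most $n\omega^2b^{-4r}$.

Choose $\omega=\frac12\min\{1,b^{2r}/\sqrt n\}$. By Pinsker's inequality, the total variation distance is below $1/2$. Thus, under one of the two models, any estimator errs by at least $\omega/12$ with probability at least $1/4$. The models share $S$ and the law of $X$, which proves Theorem 5.1(b). ∎

### C.5 Proof of Corollary 5.2

Independent uniform unit vectors satisfy $\mathbb P(|\langle a_j,a_k\rangle|>y)\le2e^{-dy^2/2}$. So, with probability at least $1-1/m$, Assumption 4(a) holds with $\mu=\sqrt{6\log m/d}$.

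A joint cumulant vanishes if its arguments form two independent groups. Hence a nonzero term of $K$ has all its indices within graph distance $2r$ of $S$. There are boundedly many such terms and each is bounded, so $K\le C$.

Color the dependency graph with $D+1$ colors. Concepts of the same color are mutually independent. Each centered probe is then a standard Gaussian plus $D+1$ sums of independent bounded variables, whose squared coefficients total at most $1+m\mu^2$. By Hoeffding's inequality, Assumption 4(b) holds with $\sigma^2\le C(1+m\mu^2)$. The conditions on $d$ and $n$ therefore make $\epsilon$ small enough for Theorem 5.1(a).

Within each color class, independence gives $\sum_kI(L_k;X)\le I(L;X)$. Moreover $\operatorname{tr}\operatorname{Cov}(AL)\le(D+1)m/4$. Since the Gaussian maximizes entropy at a given covariance,
$$I(L;X)\le\tfrac12\log\det\big(I_d+\operatorname{Cov}(AL)\big)\le\frac d2\log\Big(1+\frac{(D+1)m}{4d}\Big).$$
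Summing over the colors and dividing by $m$ completes the proof. ∎
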